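# How far the long-queue routing rules of a two-stage queueing system extend beyond exponential first-stage times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two servers clear a backlog of two-stage jobs. After the first stage, a server takes its job either to a parallel station or to a single-service station, where it may have to wait. Lu, Lewis and Pender proved four routing rules for long queues when all service times are exponential. We keep the second stage exponential and allow any positive first-stage time with bounded mean residual life. Three of the rules hold for every such law. The fourth says that, with a slow enough first stage, one should wait for a single-service station that is more than twice as fast. When the first stage is slowed by rescaling, this rule holds if and only if the law has no atoms. Constant times reverse it: however fast the single-service station is, waiting is strictly suboptimal for long queues once the first stage is long enough. For every speed ratio above two, we also construct a bounded law whose optimal long-queue action changes infinitely often as the first stage slows. These results follow from an explicit index for the decision to wait.

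## 1 Introduction

We study the following clearing system, introduced by Lu, Lewis and Pender [1]. Two servers work through a queue of jobs, and each stays with its job until the job leaves. A job is first screened at Station 0, with mean duration $1/\mu_0$. It is then completed at Station 1, which has rate $\mu_1$ and room for both servers, or at Station 2, which has rate $\mu_2$ and serves one job at a time. A server that chooses an occupied Station 2 waits there with its job.

For exponential service times and a sufficiently long queue, Theorem 3.1 of [1] gives four rules.

- **(R1)** If Station 2 is free and $\mu_1\ne\mu_2$, use the faster station.
- **(R2)** If Station 2 is occupied and $\mu_2\le2\mu_1$, use Station 1.
- **(R3)** If Station 2 is occupied, $\mu_2>2\mu_1$ and $\mu_0$ is large enough, use Station 1.
- **(R4)** If Station 2 is occupied, $\mu_2>2\mu_1$ and $\mu_0$ is small enough, wait for Station 2.

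The explanations offered for these rules involve only mean durations. For (R4), a slow first stage should let Station 2 empty before the next decision, leaving just the comparison of $1/\mu_1$ with $2/\mu_2$. One might therefore expect the rules to hold for any screening-time distribution. The question is relevant because a scripted intake interview or an automated inspection takes a nearly constant time.

We answer it for first-stage laws with bounded mean residual life, keeping the second stage exponential. Rules (R1)–(R3) hold for all such laws. Rule (R4) fails for every law with an atom, and for constant times it fails at every speed ratio. The numerical observation of [1] that faster screening favors Station 1 does not extend either: the optimal long-queue action can change infinitely often as $\mu_0$ decreases. These examples do not contradict the theorems of [1], which assume exponential times. They mark how far those theorems can be generalized.

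Section 2 discusses earlier work. Section 3 gives the model and the results, Section 4 evaluates them on examples from [1], and Section 5 concludes. All proofs are in Appendix A.

## 2 Literature review

The closest work is [1]. Its proofs use induction on the optimality equations and depend on a memoryless first stage. The single-stage version of the problem, in which an optimal policy is monotone, is studied in [2]. The choice between waiting for a fast server and starting at a slow one goes back to the slow-server problem of Lin and Kumar [3]; see [4] for recent progress. Arrivals in that problem are exogenous, whereas here each decision affects when the same server next needs Station 2.

Two fixed policies in our system are classical models. Always choosing Station 2 gives the machine-interference model, whose stationary law depends on the first-stage distribution only through its mean [5]. Our formula for $T_2$ in Lemma A.1 is an instance of this insensitivity. Choosing Station 2 only when it is free gives a case of Cohen's generalized Engset model [6], which is treated by approximation in [7]. Its dependence on the distributions is examined numerically in [8] and found to be mild. We show that, with two servers, this dependence can nevertheless decide which action is optimal.

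Several of our tools are borrowed. We compute meeting times by multiplying the $p$-functions of independent regenerative phenomena, as in Kingman [9]. The pathwise comparison in Lemma A.4 is of the kind used by Shanthikumar and Yao [10]. Lemma A.3 is a gain-and-bias verification argument [11].

## 3 Model description and main results

There are no arrivals, service is non-preemptive, and a server that completes a job starts the next waiting job at once. A job costs $h_n>0$ per unit time while waiting or in service at Station $n$. The objective is the expected total cost of emptying the system. All service times are independent, and those at Stations 1 and 2 are exponential.

Choose the time unit so that $\mu_2=1$, and write
$$\mu=\mu_1,\qquad x=\mu_2/\mu_1=1/\mu .$$
The first-stage time $X$ has law $G$, mean $m=1/\mu_0$, variance $\sigma^2$ and transform $\phi(s)=\mathbb Ee^{-sX}$. Put $\rho=1/(1+m)$. The following is assumed throughout.

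**Assumption 3.1.** $X>0$ almost surely, and there is $M<\infty$ such that $\mathbb E[X-a\mid X>a]\le M$ whenever $a\ge0$ and $\mathbb P(X>a)>0$.

This covers all bounded laws and all phase-type laws on $(0,\infty)$. It implies $m\le M$ and $\mathbb EX^2\le2Mm$.

The *status* of a server is $\mathbf 1$ or $\mathbf 2$ if it is at that station, and is its elapsed service time $a\ge0$ if it is at Station 0. A *configuration* $y$ is an unordered pair of statuses. We name five of them:
$$A=(\mathbf1,\mathbf1),\quad B=(\mathbf1,\mathbf2),\quad C=(\mathbf2,\mathbf2),\quad P=(0,\mathbf1),\quad Q=(0,\mathbf2).$$
In $C$, one of the servers is waiting. After any routing decision, later first-stage services begin at completion times of exponential services. Simultaneous completions therefore have probability zero, and we discard the null set of configurations that allow them.

Let $v_i(y)$ be the optimal cost from $y$ with $i$ jobs in the queue. Policies may use the whole past. Since at most $i+2$ binary decisions remain, backward induction gives an optimal policy. When a server finishes Station 0 and the other has status $z$, the decision is governed by
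$$D_i(z)=v_i(z,\mathbf1)-v_i(z,\mathbf2).$$
The difference at the blocked state, written $D(i,1,0,1)$ in [1], is $D_i(\mathbf2)$. We say that the *long-queue action* is Station 1 (resp. Station 2) if $D_i(\mathbf2)<0$ (resp. $>0$) for all sufficiently large $i$.

### 3.1 Main results

Write $\mathrm i=\sqrt{-1}$. For $\lambda>0$ and $\operatorname{Re}s\ge0$, let
$$\langle f\rangle_\lambda=\frac1\pi\int_{-\infty}^\infty\frac{\lambda f(\omega)}{\lambda^2+\omega^2}\,d\omega,\qquad F(s)=\frac{s}{1+s-\phi(s)},\quad F(0)=\rho .$$
Inside the brackets, transforms are evaluated at $s=\mathrm i\omega$. For $x>1$ define the index
$$I(G,x)=(x-1)\big(1-\langle|F|^2\rangle_\mu\big)-2F(\mu).\tag{3.1}$$

The first theorem shows what survives for every law.

**Theorem 3.1.**

1. If $x<1$ (resp. $x>1$), there is a finite $i'$ such that $D_i(z)<0$ (resp. $>0$) for all $i\ge i'$ and all $z\ne\mathbf2$.
2. If $x>1$, there is $\kappa=\kappa(G,x)>0$ such that
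$$D_i(\mathbf2)=\kappa h_0\,I(G,x)\,i+O(\sqrt i).$$
Hence the long-queue action is Station 1 if $I<0$ and Station 2 if $I>0$.
3. The long-queue action is Station 1 if $x\le2$. It is also Station 1 if $x>2$ and $m\le1/(x-1)$.

Statements 1 and 3 are rules (R1)–(R3). In the original units, (R3) holds for every law as soon as $\mu_0\ge\mu_2(x-1)$. For $x>3$ this also improves the bound $\mu_2(x-2)(x+1)/2$ that the proof in [1] yields for exponential times.

The remaining theorems show what does not survive.

**Theorem 3.2.**

1. Let $x>2$. The long-queue action is Station 1 whenever
$$\frac{x^2-3}{2}\,\sigma^2+\frac{x^3-x}{1+m}\le1.\tag{3.2}$$
2. If $X\equiv m$ and $x>1$, then
$$I=\frac2{x+1}\left[\frac{x^3-x}{1+m}-1-\frac{x^3}{(x+1)e^{m/x}-x}\right].\tag{3.3}$$
For $x\ge5/2$, the long-queue action is Station 1 when $m\le1/(x-1)$, Station 2 when $m=x$, and Station 1 again when $m\ge x^3-x-1$.
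3. Fix $c>1$. For all sufficiently large $x$, the long-queue action for $X\equiv c/(x-1)$ is Station 2.
4. Let $\mu_1=3$, $\mu_2=1$, $h_1=5.9$, $h_2=1$ and $X\equiv m$. For every sufficiently large $m$, we have $D_2(\mathbf2)>0$ for all sufficiently small $h_0$.

Statement 3 shows that the bound $1/(x-1)$ in Theorem 3.1 is asymptotically sharp. Statement 4 shows that the restriction to long queues is needed. Its parameters satisfy $\mu_2\le2\mu_1$ and $h_1/\mu_1\le2h_2/\mu_2$, under which [1] proves that Station 1 is optimal at the blocked state for *every* $i$ in the exponential case.

To vary the speed of screening while fixing its shape, let $G_\theta$ be the law of $\theta X$.

**Theorem 3.3.** There is $x^*(G)\in[2,\infty]$ with the following property. For each fixed $x\neq x^*(G)$ and all sufficiently large $\theta$, the long-queue action under $G_\theta$ is Station 1 if $x<x^*(G)$ and Station 2 if $x>x^*(G)$. Moreover:

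1. $x^*(G)=2$ if and only if $G$ has no atoms.
2. $x^*(G)=\infty$ if and only if $X$ is constant.
3. If $G$ has exactly one atom, of mass $q<1$, then $x^*(G)$ is the root in $(2,\infty)$ of $x^3-3x=2/\sqrt{1-q^2}$.

**Theorem 3.4.** Let $x>2$.

1. There is a law $G$ on $[1,2]$ such that each of the two stations is the long-queue action under $G_\theta$ for arbitrarily large $\theta$.
2. For every $K$, there are a phase-type law $G$ and scales $\theta_0<\dots<\theta_K$ along which the long-queue action under $G_\theta$ alternates.

**Table 3.1.** The long-queue action when Station 2 is occupied.

| First-stage law | $x\le2$ | $x>2$, $\theta$ small | $x>2$, $\theta$ large |
|---|---|---|---|
| No atoms | Station 1 | Station 1 | Station 2 |
| Has atoms, not constant | Station 1 | Station 1 | Station 1 if $x<x^*$, Station 2 if $x>x^*$ |
| Constant | Station 1 | Station 1 | Station 1 |

We give an informal reason for the reversal. A constant first stage preserves the lag between the two servers, so servers that have just met tend to meet again on the next job. Delaying the trailing server then costs little, because the added lag prevents later meetings. What matters is when the *first* of the two servers is released. This takes mean time $1/(\mu_1+\mu_2)$ if Station 1 is used and $1/\mu_2$ otherwise. The difference is $-1/(x+1)$, which is half the limit of (3.3) as $m\to\infty$.

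Condition (3.2) shows that the reversal does not need exactly constant times. For an Erlang law with $k$ phases it holds when $2(x^3-x)\le m\le\sqrt{k/(x^2-3)}$. Rule (R4) is valid for each $k$ by Theorem 3.3, but for large $k$ its cutoff for $\mu_0$ is at most $\mu_2\sqrt{(x^2-3)/k}$.

The proofs have three parts. We first compute the mean time between meetings of the servers at Station 2. We then show that these times determine the leading term of $D_i$, with optimization over all policies. Finally, we analyze (3.1) by Fourier methods.

## 4 Numerical study

For an exponential first stage, $F(s)=(\mu_0+s)/(1+\mu_0+s)$, and (3.1) becomes
$$I=\frac1{1+\mu_0+\mu}\left[(x-1)\frac{1+2\mu_0}{1+\mu_0}-2(\mu_0+\mu)\right].\tag{4.1}$$
Section 4 of [1] reports optimal policies for $\mu_1=10$, $\mu_2=28$ and five values of $\mu_0$. Table 4.1 evaluates (4.1) and (3.3) at these rates, after dividing them by $\mu_2$.

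**Table 4.1.** The index for $\mu_1=10$, $\mu_2=28$. A positive value means waiting.

| $\mu_0$ | 200 | 100 | 20 | 1 | 0.2 |
|---|---|---|---|---|---|
| Station for large $i$ reported in [1] | 1 | 1 | 2 | 2 | 2 |
| $I$, exponential first stage | −1.37 | −0.94 | 0.20 | 0.77 | 0.79 |
| $I$, constant first stage | −1.35 | −0.91 | 0.34 | **−0.18** | **−0.45** |

The exponential row agrees with all five reported policies. The two laws give similar values when screening is fast, and opposite actions in the two slowest cases.

The reversal concerns the structure of the optimal policy, and its effect on total cost is small when $m$ is large. For $x>1$, Lemmas A.1 and A.3 and Step 1 of Proposition A.5 show that always choosing Station 2 costs at most $1+\rho^2+o(1)$ times the optimum as $i\to\infty$.

## 5 Conclusions

With two servers, an exponential second stage and Assumption 3.1, rules (R1)–(R3) do not depend on the shape of the first-stage law. Rule (R4) needs the first stage to be variable as well as slow. Two questions remain.

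1. **More servers.** Our argument uses the fact that a meeting at Station 2 involves every server. We do not know which rules are distribution-free with three or more servers.
2. **General second-stage times.** We do not know what replaces the factor two when Station 1 is also non-exponential.

## A Appendix

Constants in $O(\cdot)$ may depend on $G$, $x$ and the holding costs. They do not depend on $i$, the configuration or the policy.

### A.1 Preliminaries for Theorem 3.1

The *saturated system* has an infinite queue. A *collision* is a first-stage completion that finds Station 2 occupied. Let $T(y)$ be the mean time from $y$ to the next collision in the saturated system, when Station 2 is chosen whenever it is free. Put
$$T_1=T(B),\qquad T_2=T(C)=1+T(Q).$$

**Lemma A.1.** The function $T$ is bounded, and $T_2=(1+\rho^2)/(2\rho^2)>1$. For $x>1$,
$$(x-1)T_2-T_1=\frac{I(G,x)}{2\rho^2}.\tag{A.1}$$

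*Proof.* Consider a lone server that always chooses Station 2. Let $p_z(t)$ be the probability that it is at Station 2 at time $t$, starting from status $z$. Put $p=p_{\mathbf2}$ and $u=p_0$. Their Laplace transforms satisfy $\hat u=\phi\hat p$ and $(1+s)\hat p=1+\hat u$. Hence
$$s\hat p=F,\qquad\hat u=\frac{\phi}{1+s-\phi},\qquad u=p+p'.\tag{A.2}$$

We use the Paley–Wiener theorem [12, Ch. 2, Theorem 4.1]: if $f\in L^1(0,\infty)$ and $1+\hat f$ has no zero in $\operatorname{Re}s\ge0$, then $1/(1+\hat f)=1-\hat f_1$ for some $f_1\in L^1(0,\infty)$. Take $f(t)=\mathbb P(X>t)$, so that $1+\hat f=(1+s-\phi)/s$. This equals $1+m$ at $s=0$, and it is nonzero elsewhere because $|1+s|>1\ge|\phi|$.

It follows that $F$ is bounded and continuous on $\operatorname{Re}s\ge0$, that $p(t)=1-\int_0^tf_1$, and that $p(\infty)=\rho$. Extended by zero to $t<0$, the function $p$ has finite total variation $V$.

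Let $r_z$ be the time the lone server takes to reach Station 2 from $z$. Then $p_z(t)=\mathbb Ep(t-r_z)$, so
$$\|p-p_z\|_1\le V\,\mathbb Er_z\le V(x+M).$$

From $(z,z')\ne C$, the collision time $\tau$ is the first time at which two independent lone servers are both at Station 2. By the strong Markov property, $p_z(t)p_{z'}(t)=\mathbb E[p(t-\tau)^2;\tau\le t]$. Therefore
$$\int_0^L(p^2-p_zp_{z'})\,dt=\mathbb E\int_{(L-\tau)^+}^Lp^2\,dt .$$
The left side is at most $2V(x+M)$. The integral on the right is at most $\tau$ and tends to $\rho^2\tau$ as $L\to\infty$. Fatou's lemma shows that $T$ is bounded, and dominated convergence then gives
$$\rho^2T(z,z')=\int_0^\infty(p^2-p_zp_{z'})\,dt.\tag{A.3}$$
In particular $\rho^2T(Q)=-\int pp'=(1-\rho^2)/2$, which gives $T_2$.

For $T_1$, let $\bar p$ be the convolution of $p$ with $\mu e^{-\mu t}$. Then $\bar p'=\mu(p-\bar p)$, and $p-\bar p$ has transform $F(s)/(\mu+s)$. From $\hat p_{\mathbf1}=\mu\hat u/(\mu+s)$ and (A.2),
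$$p-p_{\mathbf1}=\mu e^{-\mu t}+(1-\mu)(p-\bar p).$$
By Plancherel's theorem,
$$\int p(p-\bar p)=\int(p-\bar p)^2+\frac1\mu\int\bar p\,\bar p'=\frac x2\big(\langle|F|^2\rangle_\mu+\rho^2\big).$$
Thus (A.3) gives $\rho^2T_1=F(\mu)+\frac{x-1}2\big(\langle|F|^2\rangle_\mu+\rho^2\big)$, and (A.1) follows. ∎

**Lemma A.2.** For $\omega\ne0$ let $H(\omega)=1+2\operatorname{Re}\hat u(\mathrm i\omega)$. Then
$$\max\Big\{\frac{\omega^2}{1+\omega^2},\frac1{1+\sigma^2}\Big\}H\le|F|^2\le H.\tag{A.4}$$
For every $\lambda>0$,
$$\langle H\rangle_\lambda=1+2\hat u(\lambda)-\frac{2\rho}\lambda,\qquad\langle F\rangle_\lambda=F(\lambda)=\frac{\lambda(1+\hat u(\lambda))}{1+\lambda}.\tag{A.5}$$

*Proof.* By (A.2),
$$H=|1+\hat u|^2-|\hat u|^2=\frac{1+\omega^2-|\phi|^2}{\omega^2}\,|F|^2 .$$
If $X'$ is an independent copy of $X$, then $1-|\phi|^2=\mathbb E[1-\cos\omega(X-X')]$. This lies between $0$ and $\min\{1,\sigma^2\omega^2\}$, which gives (A.4).

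Both $F(s)$ and $\hat u(s)-\rho/s=(\phi F-\rho)/s$ are analytic in $\operatorname{Re}s>0$, and bounded and continuous on its closure. For the second function, continuity at $0$ uses $\mathbb EX^2<\infty$. The Poisson integral formula gives (A.5), since $\rho/(\mathrm i\omega)$ is purely imaginary. ∎

We next account for the time lost through each decision. Let $x_0=\min\{x,1\}$. Give each server a weight:

- $\mathbb E[X-a\mid X>a]+x_0$ if its status is $a$;
- $x$ if it is at Station 1;
- $1$ if it is in service at Station 2, and $2$ if it is waiting there.

Let $w(y)$ be the sum of the two weights. For a parameter $\gamma\in[0,1)$, set
$$b=\frac{w-\gamma T}{2-\gamma},\qquad g=\frac{m+x_0}{2-\gamma},\qquad\Delta(z)=T(z,\mathbf1)-T(z,\mathbf2).$$
The function $b$ is bounded. Each decision receives the *charge* $e/(2-\gamma)$, with $e$ as follows.

| Other server's status | Choose Station 1 | Choose Station 2 |
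|---|---|---|
| $z\ne\mathbf2$ | $x-x_0-\gamma\Delta(z)$ | $1-x_0$ |
| $z=\mathbf2$ | $x-x_0-\gamma T_1$ | $2-x_0-\gamma T_2$ |

In each row, the first charge minus the second equals $b(z,\mathbf1)-b(z,\mathbf2)$.

In the saturated system, let $d_k$ be the time of the $k$th departure, $y_k$ the configuration just after it, and $R_k$ the total charge up to it.

**Lemma A.3.** For every policy, initial configuration $y$ and bounded stopping index $\nu$,
$$\mathbb Ed_\nu=g\,\mathbb E\nu+b(y)-\mathbb Eb(y_\nu)+\mathbb ER_\nu.\tag{A.6}$$
Moreover, with $\eta=e^{-M\max\{\mu,1\}}$ and $d_0=0$,
$$\mathbb P\big(y_{k+1}\in\{P,Q\}\mid\text{history up to }d_k\big)\ge\eta.\tag{A.7}$$

*Proof.* Extend $w$ and $T$ to the instant before a decision. The deciding server has weight $x_0$, and $T$ equals $T(z,\mathbf2)$ if $z\ne\mathbf2$ and $0$ if $z=\mathbf2$. The decision then increases $w-\gamma T$ by exactly $e$.

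From $y$, let $\tau$ be the time of the next service completion and let $\delta$ indicate that it is a departure. Let $y'$ be the state at that time, after any new job has started and before any decision. Since $w$ and $T$ are conditional means of remaining times,
$$w(y)=\mathbb E[2\tau+w(y')-(m+x_0)\delta],\qquad T(y)=\mathbb E[\tau+T(y')].$$
Hence $b(y)=\mathbb E[\tau-g\delta+b(y')]$. Optional stopping over the at most $2\nu+2$ completions up to $d_\nu$ gives (A.6).

For (A.7), consider the first moment at or after $d_k$ when some server is downstream. If the other is at Station 0, its residual time has conditional mean at most $M$. By Jensen's inequality, it finishes before the downstream service with probability at least $\eta$. Once both servers are downstream, the next departure leaves $P$ or $Q$. ∎

**Lemma A.4.** Let $x>1$. There is $\varepsilon>0$ such that, for all $z\ne\mathbf2$,
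$$T(z,\mathbf1)-T(z,0)\le xT_2-\varepsilon,\tag{A.8}$$
$$\Delta(z)<\max\{T_1,(x-1)T_2\}.\tag{A.9}$$

*Proof.* Suppose the two servers finish their current first stages at prescribed times $r$ and $r'$. Let $\Theta(r,r')$ be the mean time to the first collision. Use the policy that always chooses Station 2 and take $\gamma=1/T_2$, so that all its charges vanish. The proof of Lemma A.3 applies to this start, with $M$ replaced by $\max\{M,r,r'\}$, and gives
$$\mathbb Ed_k=gk+\frac{r+r'+2-\Theta(r,r')/T_2}{2-1/T_2}-\mathbb Eb(y_k).\tag{A.10}$$
This policy never visits $P$. By (A.7), independent copies of the chain $(y_k)$ with two different starts are eventually in $Q$ at the same index. So the difference between their values of $\mathbb Eb(y_k)$ tends to zero.

Let $\xi_k$ be the $k$th service time at Station 2, and $X_k$ the first-stage time that begins at $d_k$. Then
$$d_k=\max\{d_{k-1},a_k\}+\xi_k,$$
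where $a_k$ is the $k$th smallest of $r,r',d_1+X_1,\dots,d_{k-1}+X_{k-1}$. By induction, $d_k$ is nondecreasing in $r'$. Comparing (A.10) for two starts and letting $k\to\infty$ gives
$$\Theta(r,r'+s)-\Theta(r,r')\le T_2s\qquad(s\ge0).$$
Also $\max\{r,r'\}\le\Theta(r,r')\le\max\{r,r'\}+\sup T$, so the same increment is at most $s+\sup T$.

Let $Y$ be an independent exponential time with mean $x$. Then $T(z,0)=\mathbb E\Theta(r_z,X)$ and $T(z,\mathbf1)=\mathbb E\Theta(r_z,X+Y)$. Their difference is at most $\mathbb E\min\{T_2Y,\,Y+\sup T\}$. This constant is strictly below $xT_2$, because $T_2>1$ and $Y$ is unbounded. This proves (A.8).

For (A.9), couple the systems started from $(z,\mathbf1)$ and $(z,\mathbf2)$, giving the server with status $z$ the same service times in both. Let $\xi$ be the Station 2 service time in the second system. In the first system, let the Station 1 service end at $\xi$ with probability $\mu$, and otherwise continue for a further exponential time of rate $\mu$. Its total duration is then exponential with rate $\mu$.

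If $r_z<\xi$, the second system collides at time $r_z$, when the first enters $B$. If $\xi<r_z$, the systems merge with probability $\mu$. Otherwise they are at time $\xi$ in $(z',\mathbf1)$ and $(z',0)$ for some $z'\ne\mathbf2$. With $c_z=\mathbb P(\xi<r_z)>0$, (A.8) gives
$$\Delta(z)\le(1-c_z)T_1+c_z(1-\mu)(xT_2-\varepsilon).$$
Since $(1-\mu)x=x-1$, this proves (A.9). ∎

From now on, fix
$$\gamma=0\quad\text{if }x\le1,\qquad\gamma=\frac{x-1}{\max\{T_1,(x-1)T_2\}}\quad\text{if }x>1.\tag{A.11}$$
Then $\gamma T_2\le1$. By the table and (A.9), all charges are bounded and nonnegative, and every decision has an action with zero charge.

**Proposition A.5.** Uniformly in $y$ and $y'$, for $i\ge1$,
$$v_i(y)-v_{i-1}(y)=h_0gi+O(\sqrt i),\tag{A.12}$$
$$v_i(y)-v_i(y')=h_0i\,[b(y)-b(y')]+O(\sqrt i).\tag{A.13}$$

*Proof.* **Step 1: an optimal policy has small total charge.** The system with $i$ queued jobs agrees with the saturated system before $d_{i+1}$, and its $k$th queued job waits until $d_k$. Once started, a job has bounded expected cost under any policy. By (A.6), the cost of a policy is therefore
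$$h_0g\,\frac{i(i+1)}2+h_0\sum_{k=1}^i\mathbb ER_k+O(i+1).$$
Comparison with a zero-charge policy shows that an optimal policy has $\sum_{k\le i}\mathbb ER_k=O(i+1)$. It also shows that
$$\tilde v_i(y):=v_i(y)-h_0\Big[g\,\frac{i(i+1)}2+i\,b(y)\Big]=O(i+1).$$
The sequence $R_k$ starts at $0$ and has increments in $[0,L]$ for some constant $L$. Hence
$$\sum_{k=1}^iR_k\ge\sum_{j\ge0}(R_i-jL)^+\ge\frac{R_i^2}{2L}.$$
So $\mathbb ER_{i+1}\le\mathbb ER_i+L=O(\sqrt{i+1})$ under an optimal policy.

**Step 2: adding one job.** The systems with $i$ and $i-1$ queued jobs can imitate each other's policies until $d_i$. Their costs up to that time differ by exactly $h_0d_i$, and their later expected costs are $O(1)$. Under the optimal policy of either system, Step 1 and (A.6) give $\mathbb Ed_i=gi+O(\sqrt i)$. Imitation in both directions proves (A.12). Equivalently, $\tilde v_i(y)-\tilde v_{i-1}(y)=O(\sqrt i)$.

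**Step 3: reduction to $P$ and $Q$.** Let $\nu$ be the smaller of $i$ and the first $k\ge1$ with $y_k\in\{P,Q\}$. By (A.7), under every policy,
$$\mathbb E\nu\le1/\eta,\qquad\mathbb P(y_\nu\notin\{P,Q\})\le(1-\eta)^i.$$
Up to $d_\nu$, the queue costs $h_0\sum_{k=1}^id_{k\wedge\nu}$, and the started jobs have expected cost $O(1)$. Apply the principle of optimality at $d_\nu$, and apply (A.6) to each $k\wedge\nu$. Since
$$\sum_{k=1}^i(k\wedge\nu)=\frac{i(i+1)-(i-\nu)(i-\nu+1)}2,\qquad\sum_{k=1}^ib(y_{k\wedge\nu})=(i-\nu)b(y_\nu)+O(\nu),$$
we obtain
$$\tilde v_i(y)=\inf\mathbb E_y\Big[h_0\sum_{k=1}^iR_{k\wedge\nu}+\tilde v_{i-\nu}(y_\nu)\Big]+O(1),$$
where the infimum is over policies. By Step 2, replacing $\tilde v_{i-\nu}$ with $\tilde v_i$ changes the expectation by $O(\sqrt i)$.

Let $(y^+,y^-)=(P,Q)$ if $x>1$ and $(y^+,y^-)=(Q,P)$ if $x\le1$. Put $Z_i=\tilde v_i(y^-)-\tilde v_i(y^+)$. The event $y_\nu\notin\{P,Q\}$ contributes $O(1)$ to $\mathbb E\tilde v_i(y_\nu)$, so
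$$\tilde v_i(y)-\tilde v_i(y^+)=\inf\Big\{h_0\sum_{k=1}^i\mathbb E_yR_{k\wedge\nu}+Z_i\,\mathbb P_y(y_\nu=y^-)\Big\}+O(\sqrt i).\tag{A.14}$$

**Step 4: $Z_i=O(\sqrt i)$.** Take $y=y^+$, so that the infimum in (A.14) is $O(\sqrt i)$. With probability at least $\eta$, the first event is a decision. One action at that decision has zero charge and leads to $B$, from which $y_1=y^-$ with a fixed positive probability. The other action has a fixed positive charge, by (A.9) if $x>1$ and because $2-x>0$ if $x\le1$. This charge appears in all $i$ terms of the sum.

Hence there is a constant $c>0$ with the following properties. If $Z_i\ge0$, the infimum is at least $c\min\{i,Z_i\}$. If $Z_i<0$, a zero-charge policy shows that it is at most $cZ_i$. In both cases $Z_i=O(\sqrt i)$.

For general $y$, the sum in (A.14) is nonnegative and vanishes under a zero-charge policy. So $\tilde v_i(y)-\tilde v_i(y^+)=O(\sqrt i)$, which gives (A.13). ∎

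### A.2 Proof of Theorem 3.1

*Proof of Statement 1.* If $x<1$, (A.13) gives $D_i(z)=h_0i(x-1)/2+O(\sqrt i)$ uniformly in $z\ne\mathbf2$.

Let $x>1$. By (A.9) and (A.13), $D_i(\mathbf1)=v_i(A)-v_i(B)>0$ for large $i$. For an elapsed time $z=a$, use the coupling of Lemma A.4 in the clearing system. The expected cost difference up to time $\xi\wedge r_a$ is $(h_1-h_2)c_a$, since $\mathbb E[\xi\wedge r_a]=\mathbb P(\xi<r_a)$.

**Case 1: $r_a<\xi$.** For large $i$, the remaining difference is
$$\min\{v_i(A),v_i(B)\}-\min\{v_i(B),v_i(C)\}\ge0.$$

**Case 2: $\xi<r_a$.** With probability $\mu$ the systems merge. Otherwise, with $a'=a+\xi$, equations (A.12) and (A.13) give the remaining difference as
$$v_i(a',\mathbf1)-v_{i-1}(a',0)=h_0i\,\frac{x-\gamma[T(a',\mathbf1)-T(a',0)]}{2-\gamma}+O(\sqrt i).$$
By (A.8) and $\gamma T_2\le1$, the fraction is at least $\gamma\varepsilon/2$.

Thus $D_i(a)\ge c_a\big[(1-\mu)h_0\gamma\varepsilon i/2-O(\sqrt i)\big]$. This is positive beyond a threshold that does not depend on $a$. ∎

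*Proof of Statement 2.* By (A.13),
$$D_i(\mathbf2)=h_0i\,\frac{(x-1-\gamma T_1)-(1-\gamma T_2)}{2-\gamma}+O(\sqrt i).$$
By (A.1) and (A.11), the numerator is $I/(2\rho^2T_2)$ if $I\ge0$ and $I/(2\rho^2T_1)$ if $I<0$. ∎

*Proof of Statement 3.* If $x\le1$, then $D_i(\mathbf2)=h_0i(x-2)/2+O(\sqrt i)$, which is eventually negative. Let $x>1$. By (A.4), partial fractions and (A.5),
$$(x-1)\langle|F|^2\rangle_\mu\ge(x-1)\Big\langle\frac{\omega^2H}{1+\omega^2}\Big\rangle_\mu=\frac{\langle H\rangle_1-\mu\langle H\rangle_\mu}{1+\mu}=\frac{1-\mu+2\hat u(1)-2\mu\hat u(\mu)}{1+\mu}.$$
Substituting this and $2F(\mu)=2\mu(1+\hat u(\mu))/(1+\mu)$ into (3.1) gives
$$I\le x-2-\frac{2\hat u(1)}{1+\mu}<x-2 .$$
This settles $x\le2$.

Next, $F(\mu)\ge\rho$ because $1-\phi(\mu)\le\mu m$. Also $\langle|F|^2\rangle_\mu\ge|\langle F\rangle_\mu|^2=F(\mu)^2$. If $(x-1)m\le1$, then
$$I\le(x-1)(1-\rho^2)-2\rho=\rho^2\big[(x-1)m(2+m)-2(1+m)\big]\le-\rho^2m<0.\qquad∎$$

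### A.3 Proof of Theorem 3.2

*Proof of Statement 1.* Lemma A.2 gives $\langle|F|^2\rangle_\mu\ge(1-2\rho x)/(1+\sigma^2)$ and $F(\mu)>1/(x+1)$. Hence
$$I<(x-1)\frac{\sigma^2+2\rho x}{1+\sigma^2}-\frac2{x+1}.$$
The right side is nonpositive exactly when (3.2) holds. ∎

*Proof of Statement 2.* When $\sigma=0$, (A.4) gives $|F|^2=H$. By (A.5),
$$I=2(x-1)\big(\rho x-\hat u(\mu)\big)-\frac{2(1+\hat u(\mu))}{x+1},\qquad\hat u(\mu)=\frac{x}{(x+1)e^{m/x}-x}.$$
This is (3.3). The two ranges for Station 1 follow from Theorem 3.1 and Statement 1. At $m=x$, we have $(x+1)e-x>\frac53(x+1)$. So the bracket in (3.3) exceeds $(\frac25x^3-2x-1)/(x+1)$, which is positive for $x\ge5/2$. ∎

*Proof of Statement 3.* Since $(x+1)e^{m/x}-x\ge1+m+m/x$, the bracket in (3.3) is at least
$$\frac{x^2m}{(1+m)(1+m+m/x)}-x-1.$$
For $m=c/(x-1)$, this equals $(c-1+o(1))x$ as $x\to\infty$. ∎

*Proof of Statement 4.* Put $c=h_1/\mu_1=59/30$, and first let $h_0=0$. The two jobs already started have expected cost $c+1$ from $B$ and $3$ from $C$.

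Let $Y$ be the time between their departures. From $C$, it is exponential with rate 1, so $\mathbb Ee^{-Y}=1/2$. From $B$, it is exponential with rate 1 with probability $3/4$, and with rate 3 otherwise. So $\mathbb Ee^{-Y}=9/16$.

As $m\to\infty$, $\mathbb P(Y<m)\to1$. On this event, the last two jobs finish Station 0 a time $Y$ apart, after the first two have left. If the earlier one takes Station 2, the later one finds it occupied with probability $e^{-Y}$ and then pays $\min\{c,2\}=c$. Their total expected cost is $2+(c-1)e^{-Y}$. Sending the earlier one to Station 1 costs $c+1$, which is no smaller. The complementary event contributes $o(1)$, so
$$\lim_{m\to\infty}D_2(\mathbf2)=c-2+\frac{c-1}{16}=\frac{13}{480}>0.$$
For fixed $m$, the expected total time spent at Station 0 is bounded over all policies. The inequality therefore persists for small $h_0>0$. ∎

### A.4 Preliminaries for Theorems 3.3 and 3.4

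**Lemma A.6.** Let $(X,Y)$ be a random pair with $X>0$ and $Y\ge0$, such that $\theta X+Y$ satisfies Assumption 3.1 for each $\theta>0$. Let $(S_n,U_n)$ and $(S_n',U_n')$ be independent random walks from the origin with steps distributed as $(X,Y)$. For $\omega\ne0$ put
$$\Phi(\omega)=\omega^2\sum_{n,k\ge0}\frac{\mathbb E\big[e^{-\mathrm i\omega(U_n-U_k')};\,S_n=S_k'\big]}{(1+\mathrm i\omega)^{n+1}(1-\mathrm i\omega)^{k+1}}.\tag{A.15}$$
For $x>1$, the index of $\theta X+Y$ converges as $\theta\to\infty$ to
$$I_\infty(x)=(x-1)\langle1-\Phi\rangle_\mu-\frac2{x+1}.\tag{A.16}$$

*Proof.* A subscript $\theta$ marks the transforms associated with $\theta X+Y$. For real $\lambda>0$ we have $\phi_\theta(\lambda)\to0$. Hence $\hat u_\theta(\lambda)\to0$ and $F_\theta(\mu)\to1/(x+1)$.

Expanding $F_\theta$ in a geometric series expresses $|F_\theta|^2$ as (A.15) with numerators
$$\mathbb E\,e^{-\mathrm i\omega\theta(S_n-S_k')-\mathrm i\omega(U_n-U_k')}.$$
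Replacing each numerator by 1 and taking absolute values gives the sum $\omega^2/(\sqrt{1+\omega^2}-1)^2$, which is bounded on $|\omega|\ge\delta>0$. On this region we may therefore integrate and take limits term by term. By Fubini's theorem and the Riemann–Lebesgue lemma, the event $S_n\ne S_k'$ contributes nothing in the limit. Thus $\langle|F_\theta|^2\mathbb I_J\rangle_\mu\to\langle\Phi\,\mathbb I_J\rangle_\mu$ for every measurable set $J$ bounded away from zero. In particular, $\Phi\ge0$ almost everywhere.

Near zero, Lemma A.2 gives
$$\big\langle|F_\theta|^2\,\mathbb I_{\{|\omega|<\delta\}}\big\rangle_\mu\le\frac{2\delta}\mu\langle|F_\theta|^2\rangle_\delta\le\frac{2\delta}\mu\big(1+2\hat u_\theta(\delta)\big)\longrightarrow\frac{2\delta}\mu .$$
Letting $\delta\to0$ completes the proof. ∎

**Lemma A.7.** If $G_n\to G$ weakly, the second moments are bounded, and each law satisfies Assumption 3.1, then $I(G_n,x)\to I(G,x)$.

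*Proof.* We have $F_n(s)\to F(s)$ for $s\ne0$, so it suffices to bound $|F_n(\mathrm i\omega)|$ uniformly. Let $X_n\sim G_n$. The means converge to $m>0$, so $\omega_0=\inf_n2\mathbb EX_n/\mathbb EX_n^2>0$.

Since $\sin v\ge v-v^2/2$ for $v\ge0$, we have $\mathbb E\sin\omega X_n\ge0$ for $0<\omega\le\omega_0$. The imaginary part of $1+\mathrm i\omega-\phi_n(\mathrm i\omega)$ is then at least $\omega$, so $|F_n|\le1$. For $\omega\ge\omega_0$, use $|F_n|\le\omega/(\sqrt{1+\omega^2}-1)$. Negative $\omega$ follow by symmetry. ∎

### A.5 Proof of Theorem 3.3

Apply Lemma A.6 with $Y=0$. Let $\alpha=\mathbb P(X=X')$, where $X'$ is an independent copy of $X$. Then $\alpha=0$ exactly when $G$ has no atoms, and $\alpha=1$ exactly when $X$ is constant.

Let $\mathcal Mf=\lim_{L\to\infty}\frac1{2L}\int_{-L}^Lf(\zeta)\,d\zeta$ be Wiener's mean, and write $\varphi(\zeta)=\phi(\mathrm i\zeta)$. By dominated convergence, $\mathcal M[\varphi^n\bar\varphi^k]=\mathbb P(S_n=S_k')$. In particular, $\mathcal M|\varphi|^2=\alpha$ and $\mathcal M\varphi^n=0$ for $n\ge1$.

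Fix $\omega\ne0$ and put $\psi=\varphi/(1+\mathrm i\omega)$ and $W=|1-\psi|^{-2}$. Since $\sup|\psi|<1$, the function $W$ is bounded and at least $1/4$. Uniformly convergent geometric series give
$$\Phi(\omega)=\frac{\omega^2}{1+\omega^2}\mathcal MW,\qquad\mathcal M\big[(1-|\psi|^2)W\big]=\mathcal M\Big[1+2\operatorname{Re}\sum_{n\ge1}\psi^n\Big]=1 .$$
Combining these identities in two ways,
$$1-\Phi=\frac{\mathcal M[(1-|\varphi|^2)W]}{1+\omega^2}\ge\frac{1-\alpha}{4(1+\omega^2)},\tag{A.17}$$
$$\Phi=\frac{\omega^2}{1+\omega^2}\Big(1+\mathcal M\big[|\psi|^2W\big]\Big).\tag{A.18}$$

In particular $0\le\Phi\le1$, and $\Phi$ does not depend on $x$. Therefore
$$I_\infty(x)=\frac1\pi\int\frac{(1-\mu)(1-\Phi(\omega))}{\mu^2+\omega^2}\,d\omega-\frac2{x+1}$$
is continuous and strictly increasing in $x=1/\mu>1$. Set $x^*=\sup\{x>1:I_\infty(x)<0\}$. By Theorem 3.1, it has the stated property.

*Statement 1.* The mean in (A.18) is zero if $\alpha=0$ and positive if $\alpha>0$. Since $\langle(1+\omega^2)^{-1}\rangle_\mu=x/(x+1)$,
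$$I_\infty(x)\le\frac{x(x-1)-2}{x+1}=x-2,$$
with equality if $\alpha=0$ and strict inequality otherwise. So $x^*=2$ if $\alpha=0$, and $x^*>2$ if $\alpha>0$.

*Statement 2.* If $X$ is constant, then $|\varphi|=1$. So $\Phi=1$ and $I_\infty=-2/(x+1)<0$ for all $x$. Otherwise (A.17) gives
$$(x+1)I_\infty(x)\ge\tfrac14(1-\alpha)x(x-1)-2,$$
which is positive for large $x$.

*Statement 3.* Up to a null event, $S_n=S_k'$ requires that all steps equal the atom and that $n=k$. With $\beta=\sqrt{1-q^2}$, (A.15) gives $\Phi=\omega^2/(\omega^2+\beta^2)$. Hence
$$I_\infty(x)=\frac{(x-1)\beta}{\beta+\mu}-\frac2{x+1},$$
which vanishes exactly when $\beta(x^3-3x)=2$. ∎

### A.6 Proof of Theorem 3.4

*Proof of Statement 1.* Put $\beta=2/(x^3-3x)\in(0,1)$ and $q=\sqrt{1-\beta^2}$. Let $\mathcal F$ be the set of probability densities on $[1,2]$, which is complete in the $L^1$ metric. For $f\in\mathcal F$, let $G^f$ have an atom of mass $q$ at $1$ and density $(1-q)f$ elsewhere. By Lemma A.7, the sets
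$$\mathcal U_n^\pm=\{f\in\mathcal F:\ \pm I(G_\theta^f,x)>0\text{ for some }\theta>n\}$$
are open. We show that they are dense. Baire's theorem then gives an $f$ in all of them, and Theorem 3.1 finishes the proof.

Fix $f\in\mathcal F$ and $0<\epsilon<1-q$. Let $Y_0$ be uniform on a bounded interval in $(0,\infty)$, to be chosen, and put $\chi(\omega)=\mathbb Ee^{-\mathrm i\omega Y_0}$. Define $(X,Y)$ as follows.

- With probability $q$, it is $(1,0)$.
- With probability $\epsilon$, it is $(1,Y_0)$.
- Otherwise, $X$ has density $f$ and $Y=0$.

For large $\theta$, the law of $X+Y/\theta$ is $G^{f'}$ for some $f'\in\mathcal F$, depending on $\theta$, with $\|f'-f\|_1\le2\epsilon/(1-q)$. The law of $\theta X+Y$ is then $G^{f'}_\theta$.

The numerator in (A.15) is $|q+\epsilon\chi|^{2n}$ if $n=k$ and zero otherwise. By Lemma A.6, $I(G_\theta^{f'},x)$ converges as $\theta\to\infty$ to
$$\ell(\epsilon)=(x-1)\Big\langle1-\frac{\omega^2}{1+\omega^2-|q+\epsilon\chi(\omega)|^2}\Big\rangle_\mu-\frac2{x+1}.$$
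The choice of $q$ gives $\ell(0)=0$. For small $\epsilon$ the denominator is bounded away from zero, and differentiating under the integral gives
$$\ell'(0)=-2q(x-1)\,\mathbb EN(Y_0),\qquad N(v)=\Big\langle\frac{\omega^2\cos\omega v}{(\omega^2+\beta^2)^2}\Big\rangle_\mu .$$

The function $N$ is the Fourier transform of an integrable even rational function that has no real poles and vanishes at $\omega=0$. Hence $N$ is even, continuous and integrable, with $\int N=0$. Since $N(0)>0$, it takes both signs on $(0,\infty)$.

We can therefore choose the interval for $Y_0$ so that $\ell'(0)$ has either prescribed sign. Taking $\epsilon$ small and then $\theta>n$ large gives a member of $\mathcal U_n^+$, or of $\mathcal U_n^-$, arbitrarily close to $f$. ∎

*Proof of Statement 2.* Take $G$ from Statement 1 and scales $\theta_0<\dots<\theta_K$ at which the index has alternating strict signs. Given $X\sim G$, let $X_n$ be a sum of $\lceil nX\rceil$ independent exponential times of rate $n$. Its law is a finite mixture of Erlang laws, so it is of phase type. These laws converge weakly to $G$ and have bounded second moments. By Lemma A.7, all $K+1$ signs are preserved for large $n$. ∎

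## References

1. S. Lu, M. E. Lewis and J. Pender. Control policies for a two-stage queueing system with parallel and single server options. arXiv:2601.13576, 2026.
2. S. Lu et al. Balancing independent and collaborative service. Preprint, 2026.
3. W. Lin and P. R. Kumar. Optimal control of a queueing system with two heterogeneous servers. *IEEE Transactions on Automatic Control* 29, 1984.
4. W. Wang, T. Ameen, Y. Chen, Y. Hong, J. Nichols and M. Zurek. Optimality of a threshold policy for a queueing system with one fast server and two identical slow servers. arXiv:2607.22580, 2026.
5. B. D. Bunday and R. E. Scraton. The G/M/r machine interference model. *European Journal of Operational Research* 4, 1980.
6. J. W. Cohen. The generalized Engset formulae. *Philips Telecommunication Review* 18, 1957.
7. E. W. M. Wong, A. Zalesky and M. Zukerman. On generalizations of the Engset model. *IEEE Communications Letters* 11, 2007.
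8. J. Zhang, Y. Peng, E. W. M. Wong and M. Zukerman. Sensitivity of blocking probability in the generalized Engset model for OBS. *IEEE Communications Letters* 15, 2011.
9. J. F. C. Kingman. *Regenerative Phenomena*. Wiley, 1972.
10. J. G. Shanthikumar and D. D. Yao. Stochastic monotonicity in general queueing networks. *Journal of Applied Probability* 26, 1989.
11. M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.
12. G. Gripenberg, S.-O. Londen and O. Staffans. *Volterra Integral and Functional Equations*. Cambridge University Press, 1990.
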